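# METRIC PROJECTIONS ONTO RIEMANNIAN MANIFOLDS IN HILBERT SPACES: LOGARITHMIC BOUNDS, WITH SHARP EXPONENTS IN DIMENSIONS AT LEAST FOUR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask on how large a neighborhood the metric projection onto an isometric copy of a Riemannian manifold can exist. A complete $n$-manifold with $|\mathrm{Rm}|\le1$, injectivity radius at least one and $|\nabla \mathrm{Rm}|\le\Lambda$, with $\Lambda$ large, is shown to be isometric to a subset of Hilbert space whose metric projection exists and is unique within distance $c(n)(\log\Lambda)^{-1/2}$. For uniformly positive metrics on $\mathbb R^n$ that are bounded in $C^2$ and have third derivatives at most $\Lambda$, the exponent $1/2$ improves to $1/4$. If $n\ge4$, both bounds are optimal up to a power of $\log\log\Lambda$. In dimensions two and three we obtain an obstruction with exponent $1/12$. It implies that a generic $C^2$ metric on a compact manifold of dimension at least two has no local $C^{1,1}$ isometric immersion into a Hilbert space.

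**Key words.** metric projection, $O(2)$-convex set, reach, Hilbert space, isometric embedding, nonnegative quartic form

**AMS subject classifications.** 41A65, 46C05, 52A30, 53C42

## 1. Introduction.

Let $S$ be a closed set in a real Hilbert space $X$. We write $P_S$ for the metric projection onto $S$ and $T_S(x)$ for the contingent cone at $x\in S$. Shapiro [16] called $S$ *$O(2)$-convex* at $x_0$ if, for some $K$,

$$\operatorname{dist}(y-x,T_S(x))\le K\|y-x\|^2 \tag{1.1}$$

for all $x,y\in S$ near $x_0$. He proved that $P_S$ then exists, is unique and is Lipschitz near $x_0$ [16, Thm. 2.2]. The constant $K$ controls the size of this neighborhood: (1.1) holds on all of $S$ exactly when $P_S$ is single valued and continuous at distances less than $1/(2K)$ from $S$, that is, when $S$ has reach at least $1/(2K)$ (see [5], [15]).

Condition (1.1) concerns the position of $S$ in $X$. We study how far it is controlled by the intrinsic distance $\ell_S(x,y)$, the infimum of the lengths of curves in $S$ from $x$ to $y$. For a complete connected Riemannian manifold $(M,g)$, let $K(M,g)$ be the infimum of those $K$ for which $M$ is isometric to some $(S,\ell_S)$ satisfying (1.1) globally. Kapovitch and Lytchak [9, Problem 1.10] asked whether bounded curvature suffices for a $C^{1,1}$ isometric embedding, and hence locally for an $O(2)$-convex realization. Petrunin [14, §17] singled out the case of $C^{1,1}$ metrics as open.

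We give quantitative answers. Let $\mathcal R_n(\Lambda)$ be the class of complete connected smooth $n$-manifolds with

$$|\mathrm{Rm}|\le1,\qquad \operatorname{inj}\ge1,\qquad|\nabla \mathrm{Rm}|\le\Lambda .$$

Let $\mathcal G_n(\Lambda)$ be the class of smooth metrics on $\mathbb R^n$ with

$$\tfrac12I\le g\le2I,\qquad |Dg|\le1,\qquad|D^2g|\le1,\qquad|D^3g|\le\Lambda .$$

Throughout, $\Lambda$ exceeds a large constant depending on $n$, and $\Lambda_*=\log\Lambda/\log\log\Lambda$. Our main result is that, for $n\ge4$,

$$c\Lambda_*^{1/2}\le\sup_{\mathcal R_n(\Lambda)}K\le C(\log\Lambda)^{1/2},\qquad c\Lambda_*^{1/4}\le\sup_{\mathcal G_n(\Lambda)}K\le C(\log\Lambda)^{1/4}. \tag{1.2}$$

The upper bounds hold in every dimension and are proved in §2. The lower bounds are proved in §§3–4. In §5 we treat $n=2,3$, where we obtain the lower bound $c\Lambda_*^{1/12}$ for $\mathcal G_n(\Lambda)$, and we show that Nash's embedding theorem fails for $C^2$ metrics already on surfaces.

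Positive constants $c,C$ depend only on $n$ unless stated otherwise. The metric induced by a map $u$ into $X$ is denoted by $g_u$, so that $(g_u)_{ij}=(\partial_iu,\partial_ju)$. Induced metrics add under orthogonal sums of maps. We use three known results.

**(A)** *The Nash–Günther theorem* ([13], [7], [6]; for uniformity see [14, §§13, 17]). Suppose that a metric $G$ on $B(0,1)\subset\mathbb R^n$ satisfies $G\ge a^{-1}I$ and $\|G\|_{C^{2,1/2}}\le a$. Then $G=g_u$ on $B(0,1/2)$ for a map $u$ into $\mathbb R^d$, with $d$ and $\|u\|_{C^2}$ bounded in terms of $n$ and $a$.

**(B)** *Shi's estimates* ([17], [12, Thm. 3.29]). A complete metric with $|\mathrm{Rm}|\le1$ starts a complete solution of $\partial_tg=-2\,\mathrm{Ric}$ on $[0,T]$, where $T=T(n)\le1$, with $|\nabla^j\mathrm{Rm}|\le C_jt^{-j/2}$ for $j\ge0$. If a complete solution on $[0,T]$ has $|\mathrm{Rm}|\le C_0$, and $|\nabla\mathrm{Rm}|\le1$ initially, then $|\nabla^j\mathrm{Rm}|\le C_j't^{-(j-1)/2}$ for $j\ge1$.

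**(C)** *The injectivity radius estimate* [2]. On a complete manifold, a curvature bound and a lower bound on the volumes of unit balls give a lower bound on the injectivity radius. In particular, a metric on $\mathbb R^n$ with $a^{-1}I\le g\le aI$ and $|\mathrm{Rm}|\le\kappa^2$ has $\operatorname{inj}\ge c(n,a)/\kappa$.

## 2. Existence of nearly convex realizations.

We first put (A) in global form.

LEMMA 2.1. *Let $(M,\gamma)$ be complete and connected, with injectivity radius bounded below and with the curvature and each of its covariant derivatives bounded. Let $G\ge a^{-1}\gamma$ be a metric with $C^{2,1/2}$ norm at most $a$ in the normal charts of $\gamma$ of a fixed small radius. Then $G=g_U$ for a $C^2$ map $U:M\to\ell^2$ such that*

$$|\nabla^2_\gamma U|_\gamma\le C,\qquad\|U(x)-U(y)\|\ge c\min\{1,d_\gamma(x,y)\}.$$

*The constants depend only on $n$ and the given bounds.*

*Proof.* Choose normal charts $y_i$ of a fixed radius and of bounded multiplicity. Choose functions $\varphi_i\ge0$, supported in the balls of half that radius, with uniformly bounded derivatives and $\sum\varphi_i^2=1$.

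The map $F=(\varphi_i,\varphi_iy_i)_i$ satisfies the required lower bound. Indeed, take $i$ with $\varphi_i(x)\ge c$. Either $\varphi_i(y)\le c/2$, or the coordinates $y_i$ of both points are recovered from $F$ by a Lipschitz function.

For a small fixed $\sigma>0$ we have

$$G':=G-\sigma^2\Big(g_F+\sum d\varphi_i^2\Big)\ge G/2 .$$

By (A), $G'$ is induced on the $i$th smaller ball by a map $u_i$ of bounded $C^2$ norm. Winding each coordinate axis of the target isometrically around a small circle, we arrange that $\|u_i\|\equiv\sigma$. Then $g_{\varphi_iu_i}=\varphi_i^2G'+\sigma^2d\varphi_i^2$, and we can take $U=(\sigma F,(\varphi_iu_i)_i)$. □

THEOREM 2.2. *Every $(M,g)\in\mathcal R_n(\Lambda)$ has a $C^2$ isometric embedding $u:M\to\ell^2$ with*

$$|\nabla^2u|\le C(\log\Lambda)^{1/2},\qquad\|u(x)-u(y)\|\ge c\min\{1,d_g(x,y)\}. \tag{2.1}$$

*Consequently $K(M,g)\le C(\log\Lambda)^{1/2}$.*

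*Proof.* Let $g(t)$ be the flow in (B). These metrics are uniformly comparable with $g$, and their injectivity radii are bounded below by (C). The second part of (B), applied to $\Lambda^2g(t/\Lambda^2)$, gives

$$|\nabla^j\mathrm{Rm}(t)|\le C_j\Lambda^3t^{-(j-1)/2},\qquad j\ge1,\quad 0<t\le T\Lambda^{-2}. \tag{2.2}$$

Fix $\beta=\beta(n)$ so large that

$$G(t)=-\partial_t\big(e^{-\beta t}g(t)\big)=e^{-\beta t}\big(\beta g(t)+2\,\mathrm{Ric}(t)\big)$$

is uniformly comparable with $g$. Put $t_k=4^{-k}T$, and let $k_*\le C\log\Lambda$ be the first index with $t_{k_*}\le T\Lambda^{-6}$. Let $G_k$ be the integral of $G(t)$ over $[t_{k+1},t_k]$ if $k<k_*$, and over $[0,t_k]$ if $k=k_*$. Then

$$g=e^{-\beta T}g(T)+\sum_{k=0}^{k_*}G_k. \tag{2.3}$$

We check that Lemma 2.1 applies uniformly to $t_k^{-2}G_k$ and $\gamma_k=g(t_k)/t_k$. The hypotheses on $\gamma_k$ follow from (B) and (C). Put $\hat g(s)=g(t_ks)/t_k$ and $R(s)=\mathrm{Ric}(t_ks)/t_k$. Then

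$$t_k^{-2}G_k=\int e^{-\beta t_ks}\big(\beta\hat g(s)+2R(s)\big)\,ds, \tag{2.4}$$

where the integral is over $[1/4,1]$ or $[0,1]$, respectively. This tensor is comparable with $\gamma_k$. On the interval of integration, (B) and (2.2) give, relative to $\hat g(s)$,

$$|R|+|\nabla R|\le C,\qquad|\nabla^2R|\le Cs^{-1/2},\qquad|\nabla^3R|\le Cs^{-1}.$$

In a normal chart of $\gamma_k=\hat g(1)$, the $s$-derivative of the Christoffel symbols is linear in $t_k\nabla R$. Integrating backward from $s=1$, we find successively that these symbols and their first derivatives are bounded, and that their second derivatives are $O(\log(2/s))$. The integrand in (2.4) therefore has $C^2$ norm $O(s^{-1/2})$ and $C^3$ norm $O(s^{-1})$. By interpolation its $C^{2,1/2}$ norm is $O(s^{-3/4})$, which is integrable.

Let $U_k$ be the map given by the lemma and put $u_k=t_kU_k$. Then $g_{u_k}=G_k\le g$, and the Hessian of $u_k$ with respect to $g(t_k)$ has $g$-norm at most $C$. The connections of $g(t_k)$ and $g$ differ by at most $C\int_0^Tt^{-1/2}dt$. Hence $|\nabla_g^2u_k|_g\le C$.

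Apply the lemma also to the first term of (2.3), with $\gamma=g(T)$. The orthogonal sum $u$ of these $k_*+2$ maps induces $g$ and satisfies (2.1).

By (2.1), $S=u(M)$ is closed and $u$ is an isometry onto $(S,\ell_S)$. For $d_g(x,y)\le1$, inequality (1.1) follows from (2.1) and Taylor's formula along a geodesic. For other pairs it follows from $0\in T_S(u(x))$ and $\|u(x)-u(y)\|\ge c$. □

For $C^2$ bounded metrics, a single Nash twist [13] leaves a remainder of small curvature, to which Theorem 2.2 applies at a larger scale.

THEOREM 2.3. *If $g\in\mathcal G_n(\Lambda)$, then $K(\mathbb R^n,g)\le C(\log\Lambda)^{1/4}$.*

*Proof.* Near any positive definite matrix, all matrices are positive combinations of finitely many fixed rank one forms, with smooth coefficients. A partition of unity by squares on a compact set of matrices therefore gives a finite decomposition

$$g-\tfrac14I=\sum_\alpha a_\alpha^2\,(\nu_\alpha\cdot dx)^2,$$

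with fixed vectors $\nu_\alpha$, $\|a_\alpha\|_{C^2}\le C$ and $|D^3a_\alpha|\le C\Lambda$. For large $\omega$ put

$$w=\big(\omega^{-1}a_\alpha e^{i\omega\nu_\alpha\cdot x}\big)_\alpha,\qquad g'=\tfrac18I-\omega^{-2}\sum da_\alpha^2 .$$

Then $g=\frac18I+g_w+g'$, $|D^2w|\le C\omega$ and $\frac1{16}I\le g'\le\frac18I$.

The metric $g'$ is induced on the spacelike graph of $(a_\alpha/\omega)_\alpha$ in a pseudo-Euclidean space. Its second fundamental form is $O(1/\omega)$, with first derivatives $O(\Lambda/\omega)$. The Gauss equation gives $|\mathrm{Rm}|\le C\omega^{-2}$ and $|\nabla\mathrm{Rm}|\le C\Lambda\omega^{-2}$ for $g'$. By (C), the metric $C'\omega^{-2}g'$ belongs to $\mathcal R_n(C\Lambda\omega)$ if $C'$ is a large constant.

Apply Theorem 2.2 and scale back. Since $g'$ has bounded Christoffel symbols, we obtain $v$ with $g_v=g'$ and

$$|D^2v|\le C+C\omega^{-1}\big(\log(C\Lambda\omega)\big)^{1/2}.$$

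Take $\omega=(\log\Lambda)^{1/4}$. The map $u=(x/\sqrt8,w,v)$ induces $g$, is bi-Lipschitz, and has $|D^2u|\le C\omega$. Taylor's formula gives (1.1). □

*Remark.* If $M$ is compact, the map in Theorem 2.2 has only finitely many coordinates, so its target is Euclidean.

## 3. An obstruction to O(2)-convexity.

The definition of $K(M,g)$ imposes no smoothness on the isometry. The next lemma supplies it. For related finite-dimensional results see [10].

LEMMA 3.1. *Let $g$ be a $C^2$ metric near $x_0\in\mathbb R^n$. Let $u$ map a neighborhood of $x_0$ into $S$ with $\ell_S(u(x),u(y))=d_g(x,y)$, and suppose that (1.1) holds near $u(x_0)$. Then, near $x_0$, the map $u$ is $C^{1,1}$, $g_u=g$ and $|D^2u|\le C(K+1)$. Here $C$ depends only on $n$ and on bounds for $g$, $g^{-1}$ and $Dg$.*

*Proof.* Take $y,z\in S$ close to $u(x_0)$, with $l=\|y-z\|$ and $Kl\le1/3$. Let $a=(y+z)/2$. The point $w=P_S(a)$ exists by [16, Thm. 2.2]. The vector $a-w$ lies in the polar of $T_S(w)$ and has norm at most $l/2$. Thus

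$$\|a-w\|^2\le\tfrac12K\|a-w\|\big(\|y-w\|^2+\|z-w\|^2\big)\le\tfrac12Kl^2\|a-w\| .$$

It follows that $\|y-w\|$ and $\|z-w\|$ are at most $2l/3$, and that their sum is at most $l(1+K^2l^2)^{1/2}$. Repeated subdivision produces a curve in $S$ and gives

$$\ell_S(y,z)\le l\exp\big(\tfrac9{10}K^2l^2\big)\le l(1+K^2l^2). \tag{3.1}$$

Let $x_\pm$ be nearby points at distance $2t$, with geodesic midpoint $\bar x$. By (3.1) and the parallelogram law,

$$\|u(x_+)+u(x_-)-2u(\bar x)\|^2\le4t^2-\|u(x_+)-u(x_-)\|^2\le32K^2t^4 .$$

The point $\bar x$ is within $Ct^2$ of $(x_++x_-)/2$, and $u$ is Lipschitz. Hence

$$\|u(x+h)+u(x-h)-2u(x)\|\le C(K+1)|h|^2 .$$

Mollification gives the asserted regularity and bound. Finally, (3.1) gives $g_u=g$. □

Write $\xi^2$ for the matrix $\xi\otimes\xi$. Let $Q(W)=\sum Q^{ij,kl}W_{ij}W_{kl}$ be a quadratic form on symmetric matrices, with coefficients symmetric within each pair of indices and between the pairs. We also write $Q$ for its bilinear form, and extend it to $X$-valued matrices using the inner product. The *symbol* of $Q$ is the quartic form $p(\xi)=Q(\xi^2)$, and $Q$ is *null* if $p=0$. For a symmetric tensor field $g$ put

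$$Q[g]=\sum Q^{ij,kl}\partial_i\partial_jg_{kl}.$$

Let $H_t=e^{t\Delta}$ be the heat semigroup.

LEMMA 3.2. *Let $Z$ be a null form of norm at most $C$, and let $u$ be $C^{1,1}$. Then, in distributions,*

$$Z(D^2u)=-Z[g_u]. \tag{3.2}$$

*If $|D^2u|\le L$ on $\mathbb R^n$, $\varphi\in C_c^\infty(B(0,1))$ and $0<t\le1$, then*

$$\Big|\int\varphi\,\big(Z(D^2H_tu)-Z(D^2u)\big)\Big|\le CL^2\sqrt t\,\|D^2\varphi\|_{L^1}. \tag{3.3}$$

*Proof.* For smooth $u$, differentiation shows that

$$(u_{ij},u_{kl})+\tfrac12\big(\partial_i\partial_j(g_u)_{kl}+\partial_k\partial_l(g_u)_{ij}\big)$$

is symmetric in all four indices. Its contraction with $Z$ therefore vanishes. This is (3.2), a form of the Gauss equation, and it extends to $C^{1,1}$ maps by mollification.

For (3.3), subtract a linear map so that $Du(0)=0$. Then $|g_{H_tu}-g_u|\le CL^2\sqrt t$ on the unit ball. Apply (3.2) to both maps and integrate by parts twice. □

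We now construct metrics with oscillations at many scales. Let $N$ be a large integer and put

$$\varepsilon=1/N,\qquad r_k=\varepsilon^{6k}\ \ (k\ge0),\qquad\rho_0=1,\qquad\rho_k=\varepsilon^{6k-3}\ \ (k\ge1).$$

Fix smooth $2\pi$-periodic functions $\psi,\chi,m$ with the following properties on $[-\pi,\pi]$:

- $\psi''=1$ on $[-1,1]$;
- $0\le\chi\le1$, $\chi=1$ on $[-\frac12,\frac12]$, and $\chi=0$ outside $[-1,1]$;
- $m\ge0$, $m$ has mean one, and $m=0$ outside $[-\frac14,\frac14]$.

Fix a smooth $\chi_0:\mathbb R^n\to[0,1]$, equal to one on $B(0,1)$ and supported in $B(0,2)$, and put $A_0=0$. Step $k$, for $1\le k\le N$, has a direction $\nu_k$ with $1\le|\nu_k|\le2$ and a phase $\vartheta_k(x)=\nu_k\cdot x/\rho_k$. It is of one of two kinds.

A *neutral step* has an amplitude $a_k$, equal to $c_k$ or to $c_k\cos\vartheta_j$, where $j<k$ and $|c_k|\le2$. We set

$$f_k=\rho_k^2\chi_{k-1}a_k\psi(\vartheta_k),\qquad A_k=A_{k-1}+a_k\nu_k^2,\qquad\chi_k=\chi_{k-1}\,\chi(\vartheta_k).$$

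In an *active step* we set

$$f_k=-\rho_k^2\chi_{k-1}\cos\vartheta_k,\qquad A_k=A_{k-1}+(\cos\vartheta_k)\nu_k^2,\qquad\chi_k=\chi_{k-1}.$$

Put $f=\sum f_k$. For $j\le3$, the $j$th derivatives of $\chi_{k-1}$ and $a_k$ are $O(\rho_{k-1}^{-j})$. Consequently

$$D^2f_k=\chi_{k-1}\psi''(\vartheta_k)(A_k-A_{k-1})+O(\varepsilon^3), \tag{3.4}$$

where the factor $\psi''$ is omitted for active steps. For neutral steps, $|\chi_{k-1}(\psi''(\vartheta_k)-1)|\le C(\chi_{k-1}-\chi_k)$. Since $\chi_k$ decreases with $k$, summation by parts gives the last of the following estimates:

$$|f|+|Df|\le C\varepsilon^3,\qquad|D^3f|\le CN^{6N},\qquad\operatorname{dist}\big(D^2f(x),\operatorname{conv}\{A_k(x)\}_{k=0}^N\big)\le C. \tag{3.5}$$

Call $x$ *$k$-admissible* if $B(x,r_k)\subset B(0,1)$ and $\chi_k=1$ on $B(x,r_k)$. The origin is $0$-admissible. For a $k$-admissible $x$, (3.4) and $|DA_k|\le CN/\rho_k$ give, on $B(x,r_k)$,

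$$A_k=A_k(x)+O(\varepsilon),\qquad D^2\sum_{j\le k}f_j=A_k(x)+O(\varepsilon),\qquad\Big|\sum_{j>k}f_j\Big|\le C\rho_{k+1}^2. \tag{3.6}$$

Let $b$ be a fixed symmetric matrix. Suppose that $L\ge1$, that $g_0$ is a $C^2$ symmetric tensor field, and that a $C^{1,1}$ map $u:B(0,3)\to X$ satisfies

$$g_u=g_0+fb,\qquad|D^2u|\le L,\qquad|D^2g_0|\le L^2,\qquad|D^2g_0-D^2g_0(0)|\le\varepsilon. \tag{3.7}$$

Subtract the affine part of $u$ at zero and multiply by a cutoff. The resulting map, still called $u$, is defined on $\mathbb R^n$ and has $|D^2u|\le CL$. By (3.2), for every null $Z$,

$$Z(D^2u)=-Z[g_0]-Z(D^2f,b)\quad\text{on }B(0,2). \tag{3.8}$$

Fix $\zeta\in C_c^\infty(B(0,1/2))$ with $\int\zeta^2=1$, and define

$$\Phi_k(x,Q)=\int\zeta(y)^2\,Q\big(D^2H_{\varepsilon^2r_k^2}u\big)(x+r_ky)\,dy+Q(A_k(x),b)+Q[g_0](0).$$

This expression is linear in $Q$. All forms below have norm at most $C$, so

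$$\Phi_k(x,Q)=Q(A_k(x),b)+O(L^2). \tag{3.9}$$

For a $k$-admissible $x$ and a null $Z$, (3.3) at scale $r_k$, together with (3.6) and (3.8), gives

$$\Phi_k(x,Z)=O(L^2\varepsilon). \tag{3.10}$$

Here the terms $f_j$ with $j>k$ are estimated by integrating by parts twice.

The main estimate says that suitable neutral steps lose almost none of $\Phi$, while active steps increase it.

LEMMA 3.3. *Let $x$ be $(k-1)$-admissible, and let $Q$ have symbol $p\ge0$.*

(i) *If step $k$ is neutral and $p(\nu_k)=0$, then some $k$-admissible $x'$ satisfies*

$$\Phi_k(x',Q)\ge\Phi_{k-1}(x,Q)-CL^2\varepsilon .$$

(ii) *Suppose that step $k$ is active, $n\ge2$, $b=I$, $|\nu_k|=1$, $p(\nu_k)=1$, and*

$$|\xi\wedge\eta|^2\le C\big(p(\xi)^{1/2}|\eta|^2+|\xi|^2p(\eta)^{1/2}\big)\quad\text{whenever }\xi-\eta\in\mathbb R\nu_k. \tag{3.11}$$

*If $L^2\varepsilon\le c_0$, where $c_0$ is a sufficiently small constant, then some $k$-admissible $x'$ satisfies*

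$$\Phi_k(x',Q)\ge\Phi_{k-1}(x,Q)+cL^{-2}-CL^2\varepsilon .$$

*Proof.* In case (i) we first change $Q$. Rotate coordinates so that $\nu_k$ is parallel to $e_n$. Since $p$ and $Dp$ vanish at $e_n$, each monomial of $p$ has the form $\xi_\alpha\xi_\beta\xi_i\xi_j$ with $\alpha,\beta<n$. Replacing it by $W_{\alpha i}W_{\beta j}$ gives a form of bounded norm with the same symbol. By (3.10) we may therefore assume in case (i) that $Q$ does not involve $W_{nn}$.

In both cases rescale $B(x,r_{k-1})$ to the unit ball, dividing $u$ by $r_{k-1}^2$, and subtract the affine part of $u$ at the center. The phase becomes $\vartheta=\varepsilon^{-3}\nu_k\cdot y+\text{const}$. Put

$$U=H_{\varepsilon^{14}}u,\qquad H=H_{\varepsilon^2-\varepsilon^{14}},\qquad z=\zeta U,$$

$$F=\zeta D^2U,\qquad F_0=HF,\qquad w=(1-H)z .$$

We have $F=D^2z-R$, where $\|R\|_{W^{1,2}}+\|z\|_{W^{2,2}}\le CL$. Hence $\|(1-H)R\|_2\le CL\varepsilon$, $\|w\|_{W^{2,2}}\le CL$, and

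$$\|F-F_0-D^2w\|_2\le CL\varepsilon,\qquad\|D^jF_0\|_2\le CL\varepsilon^{-j}\quad(j\le2). \tag{3.12}$$

Commuting $H$ with multiplication by $\zeta$ changes $F_0$ by $O(L\varepsilon)$ in $L^2$. Therefore

$$\int Q(F_0)=E+O(L^2\varepsilon),\qquad\text{where } E=\int\zeta^2Q(D^2H_{\varepsilon^2}u). \tag{3.13}$$

The number $E$ is the first term of $\Phi_{k-1}(x,Q)$. Moreover,

$$\int Q(F_0,D^2w)=\int Q\big(HD^2z,(1-H)D^2z\big)-\int Q\big(H(1-H)R,D^2z\big)\ge-CL^2\varepsilon, \tag{3.14}$$

because the first integral on the right is nonnegative by Plancherel's theorem.

*Case* (i). We claim that $Q(D^2w)$ has nonnegative integral over each hyperplane $y_n=\text{const}$. Take the Fourier transform in the other variables. At a frequency $\eta\perp e_n$, the transform of $D^2w$ is, apart from its $nn$ entry, a combination of $\eta^2$ and $B=\eta\otimes e_n+e_n\otimes\eta$. The form $Q$ is positive semidefinite on the span of these matrices, since

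$$Q(\eta^2+\tau B)=p(\eta+\tau e_n)\ge0\qquad(\tau\in\mathbb R).$$

Its Hermitian extension is then also positive semidefinite, which proves the claim. In particular,

$$\int m(\vartheta)Q(D^2w)\ge0 .$$

Write $m(\vartheta)-1=\partial_n\mu$, where $\mu$ depends only on $y_n$ and $|\mu|\le C\varepsilon^3$. Integration by parts and (3.12) give $\int(m(\vartheta)-1)Q(F_0)=O(L^2\varepsilon^2)$.

Each term of $Q(F_0,D^2w)$ is a multiple of $(V,\partial_\alpha\partial_iw)$, where $V$ is an entry of $F_0$ and $\alpha<n$. For such a term,

$$\int(m(\vartheta)-1)(V,\partial_\alpha\partial_iw)=\int\mu\,\partial_n(\partial_\alpha V,\partial_iw)=O(L^2\varepsilon).$$

Together with (3.12)–(3.14), these estimates give

$$\int\zeta^2m(\vartheta)\,Q(D^2U)\ge E-CL^2\varepsilon. \tag{3.15}$$

*Case* (ii). Put $P=\int Q(D^2w)=\int p(\xi)\|\hat w(\xi)\|^2d\xi$. By (3.12)–(3.14),

$$\int\zeta^2Q(D^2U)\ge E+P-CL^2\varepsilon. \tag{3.16}$$

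To bound $P$ from below, use the null form $Z(W)=(\operatorname{tr}W)^2-\operatorname{tr}(W^2)$. It satisfies $Z(\xi^2,\eta^2)=|\xi\wedge\eta|^2$ and $Z(\nu_k^2,I)=n-1$. Apply (3.3) with $\varphi=\zeta^2\cos\vartheta$ and $t=\varepsilon^{14}$, and then apply (3.8). By (3.6) and (3.7), only $f_k$ contributes more than $O(L^2\varepsilon)$, and we get

$$\int\cos\vartheta\;Z(F)=-\tfrac12(n-1)+O(L^2\varepsilon). \tag{3.17}$$

Replace $F$ by $F_0+D^2w$, at a cost $O(L^2\varepsilon)$, and estimate the three resulting terms.

The term with $Z(F_0)$ is $O(L^2\varepsilon^2)$, by integration by parts.

For the mixed term, note that $p(\xi)\ge c|\xi|^4$ on the balls of radius $c\varepsilon^{-3}$ about $\pm\varepsilon^{-3}\nu_k$. Outside these balls the Fourier transform of $F_0\cos\vartheta$ has $L^2$ norm $O(L\varepsilon^2)$, by (3.12). So the mixed term is bounded in absolute value by $CL\sqrt P+CL^2\varepsilon^2$.

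For the last term put $\eta=\xi+\varepsilon^{-3}\nu_k$. By (3.11) and the Cauchy–Schwarz inequality,

$$\Big|\int\cos\vartheta\;Z(D^2w)\Big|\le\int|\xi\wedge\eta|^2\|\hat w(\xi)\|\,\|\hat w(\eta)\|\,d\xi\le CL\sqrt P .$$

Thus (3.17) gives $\frac12\le CL\sqrt P+CL^2\varepsilon$. For small $c_0$ it follows that $P\ge cL^{-2}$.

*Choice of $x'$.* Use the weight $\zeta^2m(\vartheta)$ in case (i) and $\zeta^2$ in case (ii). This weight has mass $1+O(\varepsilon^3)$ and gradient $O(\varepsilon^{-3})$. Every point of its support corresponds to a $k$-admissible point.

The first term of $\Phi_k$ is an average of $Q(D^2U)$ at scale $\varepsilon^6$. Its weighted mean therefore differs from the left side of (3.15), respectively (3.16), by $O(L^2\varepsilon^3)$.

The weighted mean of $Q(A_k,b)$ is $Q(A_{k-1}(x),b)+O(\varepsilon)$. This follows from (3.6), together with $Q(\nu_k^2,b)=0$ in case (i) and $\int\zeta^2\cos\vartheta=O(\varepsilon^3)$ in case (ii). Choose $x'$ in the support of the weight at which $\Phi_k$ is at least its weighted mean. □

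## 4. Sharpness in dimensions at least four.

We apply Lemma 3.3 to the quartic form of Choi and Lam [4],

$$p(\xi)=\xi_4^4+\xi_1^2\xi_2^2+\xi_2^2\xi_3^2+\xi_3^2\xi_1^2-4\xi_1\xi_2\xi_3\xi_4 .$$

LEMMA 4.1. *The form $p$ is nonnegative, $p(e_4)=1$, and (3.11) holds for the direction $e_4$. Moreover, there are unit zeros $v_1,\dots,v_7$ of $p$ and signs $s_i$ such that*

$$\sum_{i=1}^7s_iv_i^2=-e_4^2. \tag{4.1}$$

*Proof.* The inequality of arithmetic and geometric means gives $p\ge0$. Its equality case shows that the unit zeros are, up to sign, $e_1,e_2,e_3$ and the four vectors $\frac12(\pm1,\pm1,\pm1,1)$ with an even number of minus signs. The last four form an orthonormal basis, so their squares sum to $\sum_{i=1}^4e_i^2$. This gives (4.1).

Let $d$ be the distance to the set of unit zeros. For $\xi_1=1$ we have

$$p\ge\xi_4^4+(1-2|\xi_4|)(\xi_2^2+\xi_3^2).$$

Also, the Hessian of $p(\cdot,\cdot,\cdot,1)$ at $(1,1,1)$ is $4I$. By symmetry and compactness, $p\ge cd^4$ on the unit sphere.

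It remains to show that $|e\wedge e'|\le C(d(e)+d(e'))$ for unit vectors such that $e,e',e_4$ are linearly dependent. Any two nonparallel zeros are linearly independent together with $e_4$. Hence, if $d(e)+d(e')$ is small, the zeros nearest to $e$ and $e'$ are parallel, and the estimate follows. Otherwise it is trivial. □

THEOREM 4.2. *For $n\ge4$,*

$$\sup_{\mathcal R_n(\Lambda)}K\ge c\Lambda_*^{1/2}\qquad\text{and}\qquad\sup_{\mathcal G_n(\Lambda)}K\ge c\Lambda_*^{1/4}.$$

*Proof.* We use metrics $g=I+\sigma fb$ on $\mathbb R^4$, where $\sigma$ is a small fixed constant, and their products with $\mathbb R^{n-4}$. Suppose that such a metric has a realization with constant $K$. Apply Lemma 3.1, restrict to $\mathbb R^4$ and divide by $\sqrt\sigma$. We obtain a map satisfying (3.7) with $g_0=I/\sigma$ and $L=C(K+1)$. Fix a form $Q$ with symbol $p$.

For the first estimate take $b=e_4^2$. Repeat $q$ times the seven neutral steps with directions $v_i$ and amplitudes $s_i$, so that $N=7q$. Each $A_k$ is within a bounded distance of $\mathbb Re_4^2$. By (3.5), the derivatives $\partial_i\partial_jf$ with $i,j\le3$ are bounded independently of $q$.

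These are the only second derivatives that enter the curvature of

$$g=dx_1^2+dx_2^2+dx_3^2+(1+\sigma f)\,dx_4^2 .$$

Hence $|\mathrm{Rm}|\le C\sigma$ and $|\nabla\mathrm{Rm}|\le CN^{6N}$. For small $\sigma$, (C) shows that the product metric belongs to $\mathcal R_n(CN^{6N})$.

Starting at the origin and applying Lemma 3.3(i) $N$ times, we find $x$ with $\Phi_N(x,Q)\ge-CL^2$. On the other hand, (4.1) gives $Q(A_N,b)=-q\,p(e_4)=-q$. By (3.9),

$$q\le CL^2. \tag{4.2}$$

For the second estimate take $b=I$. Use $q$ cycles of eight steps, so that $N=8q$. A cycle begins with an active step in direction $e_4$, with phase $\vartheta$, say. It continues with seven neutral steps, with directions $v_i$ and amplitudes $s_i\cos\vartheta$.

By (4.1), $A_k=0$ at the end of each cycle. Thus all $A_k$ are bounded, and (3.5) shows that the product metric belongs to $\mathcal G_n(CN^{6N})$. If $L^2\varepsilon\le c_0$, then Lemma 3.3 and (3.9) give $cqL^{-2}\le CL^2$. Otherwise $N\le L^2/c_0$. In either case,

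$$q\le CL^4. \tag{4.3}$$

In each construction choose the largest $q$ with $CN^{6N}\le\Lambda$. Then $q\ge c\Lambda_*$, and the theorem follows from (4.2) and (4.3). □

Theorems 2.2, 2.3 and 4.2 together prove (1.2).

## 5. Surfaces and metrics of class C².

A sum of squares of quadratic forms that vanishes at $v_1,\dots,v_7$ must, by (4.1), vanish at $e_4$. By Hilbert's theorem, every nonnegative quartic form in two or three variables is such a sum. Lemma 4.1 therefore has no counterpart in these dimensions. We use instead a family of binary forms:

$$p_\theta(\xi)=\xi_1^4-4\theta^3\xi_1\xi_2^3+3\theta^4\xi_2^4=(\xi_1-\theta\xi_2)^2\big((\xi_1+\theta\xi_2)^2+2\theta^2\xi_2^2\big).$$

The form $p_\theta$ is nonnegative and vanishes at $v_\theta=(\theta,1)$. It differs from $p_0$ only at third order in $\theta$, whereas

$$v_\theta^2+v_{-\theta}^2-2v_0^2=2\theta^2e_1^2 \tag{5.1}$$

is of second order. This difference of orders replaces the exact relation (4.1).

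THEOREM 5.1. *For every large integer $q$ there is $f\in C_c^\infty(\mathbb R^2)$, supported in $B(0,2)$, with the following properties. Put $N=q(3q^2+1)$. Then $\|f\|_{C^2}\le C$, $|D^3f|\le CN^{6N}$, and (3.7) with $b=I$ and $\varepsilon=1/N$ implies $q\le CL^4$. Consequently, for every $n\ge2$,*

$$\sup_{\mathcal G_n(\Lambda)}K\ge c\Lambda_*^{1/12}.$$

*Proof.* Put $\theta=1/(\sqrt2\,q)$ and use $q$ cycles. Each cycle begins with an active step in direction $e_1$, with phase $\vartheta$. This is followed by $q^2$ repetitions of three neutral steps, with directions $v_\theta,v_{-\theta},v_0$ and respective amplitudes $-\cos\vartheta,-\cos\vartheta,2\cos\vartheta$.

By (5.1), all $A_k$ are bounded, and $A_k=0$ at the end of each cycle. The bounds on $f$ follow from (3.5).

As before, we may assume that $L^2\varepsilon\le c_0$. The form

$$Q_\theta(W)=W_{11}^2-4\theta^3W_{12}W_{22}+3\theta^4W_{22}^2$$

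has symbol $p_\theta$. Since the $A_k$ are bounded,

$$|\Phi_k(x,Q_{\pm\theta})-\Phi_k(x,Q_0)|\le CL^2\theta^3. \tag{5.2}$$

At a neutral step apply Lemma 3.3(i) with the form $Q_\theta$, $Q_{-\theta}$ or $Q_0$ that corresponds to its direction. By (5.2), the value of $\Phi$ at $Q_0$ decreases by at most $CL^2(\theta^3+\varepsilon)$.

At an active step apply Lemma 3.3(ii) with $Q_0$. Condition (3.11) holds because

$$|\xi\wedge\eta|^2\le2\xi_1^2|\eta|^2+2\eta_1^2|\xi|^2 .$$

Summing over all steps and using (3.9), we obtain

$$cqL^{-2}\le CL^2+CNL^2(\theta^3+\varepsilon)\le C'L^2 .$$

Hence $q\le CL^4$. The last assertion follows as in Theorem 4.2, where now $q\ge c\Lambda_*^{1/3}$. □

THEOREM 5.2. *Let $M$ be a compact smooth manifold of dimension $n\ge2$. Every metric $g$ in a residual subset of the space of $C^2$ metrics has the following property. No nonempty open subset of $(M,g)$ has a $C^{1,1}$ isometric immersion into a Hilbert space. Nor has it a distance preserving map into $(S,\ell_S)$ for a closed set $S$ that is $O(2)$-convex at some point of the image.*

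*Proof.* By Lemma 3.1 it suffices to consider immersions. Let $B$ run through a countable base of coordinate balls and $L_0$ through the positive integers. Let $\mathcal E(B,L_0)$ be the set of metrics induced on $B$ by a Hilbert space valued map with $|D^2u|\le L_0$. We show that this set is nowhere dense.

Fix a metric $g_*$ and a small $\sigma>0$. Write the coordinates centered in $B$ as $(x',x'')\in\mathbb R^2\times\mathbb R^{n-2}$, and fix a bump function $\varphi$ of $x''$ with $\varphi(0)=1$. With $f$ from Theorem 5.1 and small $r$, put

$$g^\sharp=g_*+\sigma r^2f(x'/r)\,\varphi(x''/r)\,I .$$

Then $\|g^\sharp-g_*\|_{C^2}\le C\sigma$, with $C$ independent of $q$ and $r$.

Suppose that $g\in\mathcal E(B,L_0)$ is induced by $u$. On the planar ball $B(0,3)$, the map $y\mapsto\sigma^{-1/2}r^{-2}u(ry,0)$ induces $g_0+fI$, where $g_0(y)$ is the upper left $2\times2$ block of

$$\sigma^{-1}r^{-2}(g_*+g-g^\sharp)(ry,0).$$

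For given $q$, take $r$ sufficiently small and $g$ sufficiently $C^2$-close to $g^\sharp$. By continuity of $D^2g_*$, (3.7) then holds with an $L$ that depends on $L_0$, $\sigma$ and $g_*$, but not on $q$. If $q>CL^4$, this contradicts Theorem 5.1.

Thus a neighborhood of $g^\sharp$ misses $\mathcal E(B,L_0)$. Since $\sigma$ is arbitrarily small, this set is nowhere dense, and the theorem follows. □

*Remarks.* Theorem 5.2 gives a negative answer, in every dimension $n\ge2$, to the embedding part of [9, Problem 1.10] and to the question about $C^{1,1}$ metrics in [14, §17]. The exponent in $O(2)$-convexity is critical here. By Källén's theorem [8], a compact manifold with a $C^2$ metric has a $C^{1,\alpha}$ isometric embedding for each $\alpha<1$. It therefore has an $O(m)$-convex realization, in the sense of [16], for each $m<2$. Metrics of class $C^{2,\alpha}$ have $O(2)$-convex realizations [7].

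We close by comparing (1.2) with earlier work. Petrunin [14] obtained isometric immersions with bounded normal curvature under a bound on $\nabla\mathrm{Rm}$, and Euclidean embeddings of positive reach when the volume growth is also uniformly polynomial. Rescaling his immersions gives a power of $\Lambda$ where Theorem 2.2 gives $(\log\Lambda)^{1/2}$. In the other direction, Cheng [3] recently constructed complete smooth metrics of bounded curvature that have no Euclidean isometric immersion of bounded mean curvature. Thus the failure of a bound in terms of curvature alone is known for finite-dimensional targets. Estimates (1.2) determine the rate of this failure for $n\ge4$, allow Hilbert targets, and show that it persists at a slower rate under a full $C^2$ bound.

Building an embedding one scale at a time goes back to Nash and Källén [8]. The use of nested oscillations to force growth of a derivative is due to Burago and Kleiner [1] and McMullen [11], in the setting of prescribed Jacobians. The Fourier treatment of quadratic forms is that of compensated compactness [18].

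We have not removed the factor $\log\log\Lambda$ in (1.2), and we have not determined the optimal exponents for $n=2,3$.
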